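# Site Thresholds for Gradient and Curvature Distributions Under Nonparametric Spatial Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonparametric spatial models use replicated surfaces to learn the distribution of a random field and of its rates of change. We ask at how many sites each replicate must be observed when the sites may vary between replicates. For fields in $d$ dimensions whose realizations have $k$ continuous derivatives, the distribution of the gradient ($k=1$) requires exactly 2 sites and that of the Hessian ($k=2$) exactly $d+2$. Under an exponential moment condition, we find the exact number for every $k$ when $d\le3$ and give bounds in the remaining cases. No finite number suffices for a wombling measure. We then consider $T$ independent replicates with random sites, normal errors of unknown variance, and true surfaces in a Hölder ball. The prior is a spatial Dirichlet process with Matérn base measure, conditioned on a mild moment bound. At the threshold, the posterior for the gradient or Hessian distribution at a given location contracts at the minimax Wasserstein rate $\log\log T/\log T$. With one site fewer, no procedure is consistent over this class.

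## 1 Introduction

Many questions about a spatial surface concern its local shape. We may want to know how often a temperature gradient at some location is steep, or how likely a pollution surface is to be concave there. Banerjee et al. (2003) developed inference for spatial gradients under Gaussian process (GP) models. Banerjee and Gelfand (2006) treated wombling measures, which integrate gradients along curves, and Halder et al. (2024) treated curvature.

Under a GP, the distributions of all these quantities follow from the mean and covariance functions. Replicates seen at two sites each therefore suffice, provided that the pairs range over the region. This fact underlies the analysis of sparse functional data (Yao et al., 2005; Liu and Müller, 2009).

Gelfand et al. (2005) removed the Gaussian and stationarity assumptions by means of the spatial Dirichlet process (SDP), and Guindani and Gelfand (2006) developed gradient analysis under this prior. They stress that the unknown distribution has to be learned from replicates. Their work leaves open what the replicates must contain for the distribution of a derivative to be learnable, and whether the posterior then learns it. Consistency theorems for finite dimensional mixtures do not settle this, since a derivative is not a function of the values on a fixed finite network.

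Several literatures touch the question. Bélisle et al. (1997) and Cuesta-Albertos et al. (2007) describe which sets of projections determine a distribution. Related arguments identify random coefficient models with finitely many coefficients (Beran et al., 1996; Botosaru and Powell, 2026). Vandermeulen and Scott (2019) find the exact group size that identifies a finite nonparametric mixture. Closest in subject, Lachièze-Rey (2019) expresses the mean Euler characteristic of a planar excursion set through three-site distributions. We know of no earlier sharp threshold for the distribution of curvature or of higher derivatives.

Our contribution is to find these thresholds. Let $N(d,k)$ be the least $n$ for which the $n$-site distributions of a $C^k$ field with an exponential moment determine the joint distribution of its derivatives up to order $k$ at a point. We prove that

$$N(d,k)=\binom{d+\lfloor k/2\rfloor}{d}+\binom{d+\lfloor (k-1)/2\rfloor}{d}\qquad\text{if } d\le3 \text{ or } k\le2 .$$

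The case $k=1$ is essentially the Cramér–Wold theorem. The lower bound persists under stationarity and isotropy. For instance, a twice differentiable planar Matérn GP shares all of its three-site distributions with a stationary isotropic field whose Laplacian is not normal.

We also show that, for gradients and curvatures, the threshold number of noisy sites is enough for an SDP posterior to attain the minimax rate. This result assumes random sites and Hölder bounded true surfaces, and the prior is conditioned on a moment bound that relaxes with $T$.

The paper is organized as follows. Section 2 fixes notation and recalls the SDP. Section 3 gives the thresholds and the two constructions behind them. Section 4 treats posterior inference, and Section 5 offers a summary. Proofs are in the Appendix.

## 2 A Review

### 2.1 Derivatives and Finite Difference Rules

Let $D=[0,1]^d$. We call a random field $\theta$ on $D$ *admissible of order $k$* if its realizations lie in $C^k(D)$ and $E\exp(\epsilon\|\theta\|_{C^k})<\infty$ for some $\epsilon>0$.

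Let $\mathcal P_k$ be the space of real polynomials on $\mathbb R^d$ of degree at most $k$, with $\mathcal P_k=\{0\}$ for $k<0$. Let $V_k$ be its dual. Both have dimension
$$M=\binom{d+k}{d},$$
and we identify them with $\mathbb R^M$ through the monomial basis.

The *$k$-jet* $J_k\theta(s)\in\mathcal P_k$ is the Taylor polynomial of $x\mapsto\theta(s+x)$. Thus $J_1\theta(s)$ records the value and gradient, and $J_2\theta(s)$ adds the Hessian. As $Q$ ranges over $V_k$, $QJ_k\theta(s)$ ranges over all linear combinations of the derivatives of order at most $k$.

An *$n$-point rule* is a functional $\sum_{i=1}^nc_i\delta_{x_i}$ with real weights and real nodes. We write $\Phi_n(c,x)\in V_k$ for its restriction to $\mathcal P_k$.

### 2.2 The Spatial Dirichlet Process

Let $G_0$ be the distribution of a random field and let $\nu>0$. A draw from $SDP(\nu G_0)$ is $G=\sum_jp_j\delta_{\theta_j^*}$, where the surfaces $\theta_j^*$ are i.i.d. $G_0$ and $p_j=q_j\prod_{i<j}(1-q_i)$. The $q_j$ are i.i.d. Beta$(1,\nu)$, independent of the surfaces (Sethuraman, 1994; Gelfand et al., 2005).

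We take $G_0$ to be a centered Matérn GP with variance $\sigma^2$, decay $\phi$ and smoothness $\beta$. Two standard facts will be used (see Ghosal and van der Vaart, 2017, ch. 11). Its reproducing kernel Hilbert space (RKHS) on $\mathbb R^d$ is the Sobolev space $H^{\beta+d/2}$, with an equivalent norm. For noninteger $\alpha<\beta$, the Hölder norm $\|\theta\|_\alpha$ on a cube is finite and has Gaussian tails.

## 3 Identifiability of Derivative Distributions

### 3.1 The Number of Sites

DEFINITION *Two fields are $n$-equivalent if they give the same distribution to $(\theta(s_1),\dots,\theta(s_n))$ for all $s_1,\dots,s_n$. We denote by $N(d,k)$ the least $n$ such that any two $n$-equivalent admissible fields of order $k$ have the same distribution of $J_k\theta(s_0)$ at every interior point $s_0$.*

Independent replicates observed at $n$ sites each, chosen independently of the surface, cannot separate $n$-equivalent fields. Put

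$$R(d,k)=\binom{d+\lfloor k/2\rfloor}{d}+\binom{d+\lfloor (k-1)/2\rfloor}{d}. \tag{1}$$

Our main result is the following.

PROPOSITION 1

*(i) If $d\le3$ or $k\le2$, then $N(d,k)=R(d,k)$. Fewer sites do not even determine the distribution of the derivatives of order exactly $k$. For $k\le2$ the moment condition is not needed.*

*(ii) Let $s_1,\dots,s_r$ be distinct interior points, and suppose that $d\le3$ or that all $k_i\le2$. Among admissible fields of order $\max_ik_i$, the joint distribution of $J_{k_1}\theta(s_1),\dots,J_{k_r}\theta(s_r)$ requires exactly $\sum_iR(d,k_i)$ sites.*

*(iii) If $d\ge4$ and $k\ge3$, then*
$$\max\Big\{R(d,k),\ \frac{M}{d+1}\Big\}\le N(d,k)\le \frac Md+d+k .$$

*(iv) Consider a functional*
$$Q\theta=\sum_{|a|\le k}\int_D\partial^a\theta\,d\mu_a, \tag{2}$$
*where the $\mu_a$ are finite signed measures. If the support of $Q$, as a Schwartz distribution, is infinite, then no finite number of sites determines the distribution of $Q\theta$ among admissible fields.*

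Recovering the jet of one surface by finite differences takes $M$ sites. Table 1 shows that its distribution takes fewer.

**Table 1** The threshold $N(d,k)$, with $M$ in parentheses

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| $d=2$ | 2 (3) | 4 (6) | 6 (10) | 9 (15) | 12 (21) |
| $d=3$ | 2 (4) | 5 (10) | 8 (20) | 14 (35) | 20 (56) |

By (ii), the joint distribution of the gradients at $r$ locations needs $2r$ sites. Since $R(d,0)=1$, the joint distribution of $r$ values and the gradient at a new location needs $r+2$. Part (iv) covers wombling measures and block averages.

The range of (1) in part (i) is natural. For each $d\ge4$ we have $2^{d-1}>d+1$, so $M/(d+1)>R(d,k)$ when $k$ is large. For each $k\ge3$ the same inequality holds when $d$ is large, and the ratio of the bounds in (iii) tends to one as $d\to\infty$.

The number (1) is familiar in algebra as the length of a compressed Gorenstein algebra (Iarrobino, 1984). Bernardi and Ranestad (2013) use it to bound the cactus rank of a form. The determinants in our lower bound are the classical catalecticants (Iarrobino and Kanev, 1999).

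### 3.2 Fields That Agree at Any $n$ Sites

All of the lower bounds in Proposition 1 come from one construction.

PROPOSITION 2 *Let $Q$ be as in (2) and let $n\ge1$. Suppose that, for some $l$, a homogeneous polynomial $F$ on $V_l$ vanishes at every $n$-point rule but not at the restriction of $Q$ to $\mathcal P_l$.*

*(i) There are two $n$-equivalent fields with different distributions of $Q\theta$, whose realizations lie in any prescribed neighborhood of zero in $\mathcal P_l$.*

*(ii) Every centered Matérn GP on $\mathbb R^d$ with $\beta>k$ is $n$-equivalent to a strictly stationary, isotropic, admissible field for which $Q\theta$ is not normal.*

*The hypothesis holds whenever the bilinear form $(f,g)\mapsto Q(fg)$ on polynomials has rank greater than $n$.*

The proof perturbs a density by a differential operator applied to a bump function. This device is known from sharp forms of the Cramér–Wold theorem (Bélisle et al., 1997). Part (ii) embeds it in a stationary field. In particular, no normality check that uses $d+1$ sites at a time can certify that curvature is normal.

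### 3.3 Regular Stencils

For the upper bounds, we approximate an open set of differential operators by $n$-point rules. The nodes may depend on the operator, and this accounts for the saving in Table 1.

DEFINITION *An $n$-point rule $(c,x)$ is a regular stencil of order $k$ if it annihilates $\mathcal P_{k-1}$ and the differential of $\Phi_n$ at $(c,x)$ maps onto $V_k$.*

Say that $f$ is *singular* at $x$ if $f(x)=0$ and $\nabla f(x)=0$. A polynomial annihilates the image of the differential exactly when $f(x_i)=0$ and $c_i\nabla f(x_i)=0$ for all $i$. Hence, if all $c_i\ne0$, surjectivity means that no nonzero $f\in\mathcal P_k$ is singular at every node. This is Terracini's criterion.

PROPOSITION 3 *Suppose that there is a regular stencil of order $k$ with $n$ nodes. Then there is a nonempty open set $\mathcal U\subset V_k$ with the following property. For $Q\in\mathcal U$ and small $h$, there are weights $|c_i(h)|\le Ch^{-k-1}$ and nodes $|x_i(h)|\le Ch$ such that*
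$$\Big|\sum_{i=1}^nc_i(h)\,\theta(s_0+x_i(h))-QJ_k\theta(s_0)\Big|\le C\{\omega_\theta(Ch)+h\|\theta\|_{C^k}\} \tag{3}$$
*for all $\theta\in C^k(D)$. Here $s_0$ is interior and $\omega_\theta$ is the modulus of continuity of the $k$th derivatives.*

*For $k\le2$, any $d$ and $n=R(d,k)$, the conclusion holds with $\mathcal U=V_k$, uniformly over $|Q|\le1$.*

PROPOSITION 4 *For $d\le3$ there is a regular stencil of order $k$ with $R(d,k)$ nodes. For $d\ge4$ there is one with at most $M/d+d+k$ nodes.*

For $d\le3$ the stencil is explicit. Its nodes are the coefficient vectors of the monic polynomials of degree $d$ whose roots $p_1<\dots<p_d$ lie in $\{1,\dots,k+d\}$ and alternate in parity. The parity pattern comes from Gale's description of cyclic polytopes, and the construction is modeled on the Gorenstein configurations of Geramita and Migliore (1997) and Migliore and Nagel (2003).

Over the complex numbers, it is known that finite Gorenstein schemes in at most three variables are limits of distinct points (see Iarrobino and Kanev, 1999). We need real nodes, and an approximation that is valid with only $k$ derivatives. The Appendix gives a direct proof.

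## 4 Posterior Inference

For $t=1,\dots,T$ and a fixed $n$, suppose that we observe sites $S_t=(s_{t1},\dots,s_{tn})$ and responses

$$Y_{ti}=\theta_t(s_{ti})+\tau e_{ti},\qquad \theta_t\overset{i.i.d.}{\sim}G,\qquad e_{ti}\overset{i.i.d.}{\sim}N(0,1). \tag{4}$$

The $S_t$ are i.i.d., with a density on $D^n$ that is bounded away from zero. Sites, surfaces and errors are independent. This is the model of Guindani and Gelfand (2006) without covariates, except that the sites change from one replicate to the next.

Fix $k\ge1$, an interior point $s_0$, and $\alpha=k+\gamma$ with $0<\gamma<1$. Write $G^{[k]}$ for the distribution of $J_k\theta(s_0)$ under $G$. The true error scale $\tau_*>0$ is fixed. The true distribution $G_*$ belongs to the class $\mathcal G_B$ of all distributions carried by $\{\|\theta\|_\alpha\le B\}$. Neither $B$ nor $\tau_*$ is known.

A priori, $G\sim SDP(\nu G_0)$ with Matérn $G_0$. The hyperparameters $(\nu,\sigma^2,\phi,\beta)$ have any proper prior, possibly degenerate, under which $\beta>\alpha$ has positive probability. Independently, $\tau$ has a positive continuous density on $(0,\infty)$. Let $\Pi_T$ be this prior conditioned on the event

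$$\mathcal E_T=\Big\{\int\|\theta\|_\alpha^2\,dG(\theta)\le\log T\Big\}. \tag{5}$$

If $\beta>\alpha$ almost surely, the prior probability of $\mathcal E_T$ tends to one. Let $W_1$ be the Wasserstein distance on $\mathbb R^M$, and put $r_T=\log\log T/\log T$.

PROPOSITION 5 *Assume (4), the prior $\Pi_T$, and $n\ge R(d,k)$.*

*(i) If $k\in\{1,2\}$, then for every $d$ there is a constant $C$ such that*
$$\sup_{G_*\in\mathcal G_B}E_*\,\Pi_T\big(W_1(G^{[k]},G_*^{[k]})>Cr_T\mid\text{data}\big)\to0 .$$

*(ii) If $d\le3$, then for every $k$ the posterior for $G^{[k]}$ is consistent in the weak topology at each $G_*\in\mathcal G_B$.*

Neither the rate nor the number of sites can be improved.

PROPOSITION 6 *Assume (4) with $\tau_*$ known, and let $d,k\ge1$.*

*(i) For every fixed $n$ there is $c>0$ such that*
$$\liminf_{T\to\infty}\ \inf_{\hat\mu}\sup_{G_*\in\mathcal G_B}P_*\big(W_1(\hat\mu,G_*^{[k]})\ge cr_T\big)\ge\tfrac12,$$
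*where the infimum is over all estimators.*

*(ii) If $n<R(d,k)$, no estimator of $G_*^{[k]}$ is weakly consistent at every $G_*\in\mathcal G_B$.*

The rate is slow because of the normal errors. It is already the optimal rate for deconvolving one bounded scalar variable (Wu and Yang, 2020), and our proof of Proposition 6(i) follows the usual moment matching argument. Passing from a scalar to the gradient or Hessian of a sparsely observed surface thus costs nothing in order. For contraction of mixing distributions with finite dimensional atoms, see Nguyen (2013).

## 5 Summary and Extensions

For a Gaussian field, pairs of sites determine the distribution of every derivative. Without normality, pairs still suffice for the gradient, curvature needs $d+2$ sites, and no fixed number suffices for a wombling measure. In the setting of Section 4, gradient and curvature distributions cannot be estimated consistently below the threshold. At the threshold, the conditioned SDP posterior attains the best rate available with any fixed number of sites.

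Three questions remain open. We have only bounds on $N(d,k)$ when $d\ge4$ and $k\ge3$. For $k\ge3$ and $d\le3$ we have proved consistency at the threshold, but not a matching rate. Finally, we do not know whether the conditioning (5) can be dropped. Its role is to exclude atoms with small but rapid oscillations, which the likelihood barely detects.

## Appendix

**Proof of Proposition 1:** We use Propositions 2–4, whose proofs do not depend on this one.

*Upper bounds.* We first record a standard fact.

(★) Suppose that two distributions on a Euclidean space have the same projection along every $Q$ in a nonempty open set $\mathcal U$. If one of them has an exponential moment, they are equal.

Indeed, $\mathcal U$ contains a basis, so the other distribution has an exponential moment too. The two characteristic functions are then real analytic and agree on $\mathcal U$.

For $n$-equivalent fields, the sums in (3) have the same distribution. Letting $h\to0$, so does $QJ_k\theta(s_0)$ for every $Q\in\mathcal U$. Propositions 3 and 4, together with (★), give the upper bounds in (i) and (iii). For $k\le2$ we have $\mathcal U=V_k$, and the Cramér–Wold theorem replaces (★). For (ii), add the rules at the different locations and use the product of the open sets.

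*Lower bounds.* Let $f_k$ be the homogeneous part of degree $k$ of a polynomial $f$, and let $e\in\{0,1\}$ have the parity of $k$. Using the uniform measure on the sphere, put
$$Q^*_k(f)=\int_{|x|=1}f_k(x)\,x_1^e .$$
This involves only derivatives of order $k$. For $k=2$ it is a multiple of the Laplacian.

The form $Q_k^*(fg)$ pairs homogeneous polynomials of degree $j$ only with those of degree $k-j$. Let $f\ne0$ be homogeneous of degree $j\le k/2$, and take $g=fx_1^{k-2j}$. Then
$$Q^*_k(fg)=\int f^2x_1^{k-2j+e}>0,$$
because the exponent is even. So, for $0\le j\le k$, the block $(j,k-j)$ has rank equal to the dimension of the homogeneous polynomials of degree $\min(j,k-j)$. These ranks sum to $R(d,k)$. Proposition 2 now gives $N(d,k)\ge R(d,k)$ for all $d$ and $k$.

For (ii), take $Q\theta=\sum_iQ^*_{k_i}J_{k_i}\theta(s_i)$. The jets of a polynomial at distinct points can be prescribed independently, so the ranks add.

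If $n(d+1)<M$, the $M$ coordinates of $\Phi_n$ are algebraically dependent. Hence a nonzero polynomial vanishes on the image of $\Phi_n$. The image is a cone, so the polynomial may be taken homogeneous. Apply Proposition 2 to $\theta\mapsto QJ_k\theta(s_0)$, where $Q\in V_k$ is not a zero of this polynomial. This completes (iii).

For (iv), suppose that $(f,g)\mapsto Q(fg)$ has finite rank. Its kernel then contains, for each $i$, a nonzero polynomial $f_i$ in the $i$th coordinate alone. Polynomials are dense in $C^k(D)$, so $f_iQ=0$ as a distribution. The support of $Q$ therefore lies in the finite set $\{f_1=\dots=f_d=0\}$. Infinite support thus forces infinite rank, and Proposition 2 applies for every $n$. ∎

**Proof of Proposition 2:** If the rank exceeds $n$, choose polynomials $f_0,\dots,f_n$ and $g_0,\dots,g_n$ with $\det[Q(f_ig_j)]\neq0$. Put $F(\lambda)=\det[\lambda(f_ig_j)]$, with $l$ large enough. For an $n$-point rule, this matrix is a sum of $n$ matrices of rank at most one, so $F$ vanishes. This proves the last assertion.

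Now let $F$ be any polynomial as in the hypothesis, of degree $m$. Point evaluations span $V_l$, so $m\ge2$. Let $g$ be a smooth, compactly supported probability density on $\mathcal P_l$, with characteristic function $\hat g$. Set $w=F(\partial)^2g$. Integration by parts gives

$$\int e^{i\lambda\cdot\xi}w(\xi)\,d\xi=(-1)^mF(\lambda)^2\hat g(\lambda), \tag{6}$$

$$\int(\lambda\cdot\xi)^jw(\xi)\,d\xi=\begin{cases}0,&0\le j<2m,\\ (2m)!\,F(\lambda)^2,&j=2m.\end{cases} \tag{7}$$

Let $u$ be any density that is bounded away from zero on the support of $g$. Then $u+\epsilon w$ is a density for small $\epsilon>0$. By (6), the two densities give the same distribution to $\lambda\cdot\xi$ whenever $\lambda$ is an $n$-point rule.

(i) Let $u$ be uniform on a small ball around zero, and choose $g$ supported in that ball. The random polynomials with densities $u$ and $u+\epsilon w$ are $n$-equivalent. By (7), the moments of $Q\theta$ of order $2m$ differ.

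(ii) Let $\theta_0$ be the Matérn GP and $K$ its covariance function. Choose a smooth $\chi$ with compact support in $(-2,2)^d$ that equals one near $D$. With $e_j$ the monomials of $\mathcal P_l$, put
$$b_{zj}(s)=\eta\,(\chi e_j)(s-4z),\qquad z\in\mathbb Z^d.$$

Different $z$ give disjoint supports. For an integer $r\ge\beta+d/2$, it follows that $\|\sum a_{zj}b_{zj}\|_{H^r}\le C\eta\|a\|_{\ell^2}$. Choose $\eta>0$ so small that the RKHS norm of this sum is at most $\|a\|_{\ell^2}$. By duality, $\sum_{z,j}\lambda(b_{zj})^2\le\mathrm{Var}(\lambda\theta_0)$ for every finite rule $\lambda$. Hence
$$K(s,s')-\sum_{z,j}b_{zj}(s)b_{zj}(s')$$
is the covariance function of a centered GP $\theta'$, and

$$\theta_0\overset{\mathcal D}{=}\theta'+\sum_{z,j}\xi_{zj}b_{zj}, \tag{8}$$

where the $\xi_z$ are i.i.d. standard normal vectors independent of $\theta'$. The sum is smooth and locally finite, so $\theta'$ has a $C^k$ version.

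Take $u$ to be the standard normal density. Define $\tilde\theta$ by the right side of (8), with the $\xi_z$ now i.i.d. from $u+\epsilon w$. An $n$-point rule applied to $\sum_j\xi_{zj}b_{zj}$ has the form $\lambda\cdot\xi_z$, where $\lambda\in V_l$ is again an $n$-point rule, with the cutoff absorbed in its weights. So $\tilde\theta$ is $n$-equivalent to $\theta_0$.

The distribution of $\tilde\theta$ is invariant under shifts in $4\mathbb Z^d$. Put $\theta(s)=\tilde\theta(Os+U)$, where $O$ is a Haar orthogonal matrix, $U$ is uniform on $(-2,2)^d$, and $O,U,\tilde\theta$ are independent. Then $\theta$ is strictly stationary and isotropic. It is $n$-equivalent to $\theta_0$, because the distribution of $\theta_0$ is invariant under rigid motions. It is admissible by Fernique's theorem and the normal tails of the $\xi_z$.

Given $(O,U)$, the variable $Q\theta$ is a normal variable plus a finite sum $\sum_z\lambda_z\cdot\xi_z$ of independent terms. By (7), its moments of order below $2m$ are those of $Q\theta_0$, while
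$$E(Q\theta)^{2m}-E(Q\theta_0)^{2m}=\epsilon\,(2m)!\;E\sum_zF(\lambda_z)^2 .$$
The vector $\lambda_0$ is continuous in $(O,U)$ and equals $\eta\,Q|_{\mathcal P_l}$ at $(I,0)$. So the right side is positive. As $2m\ge4$, $Q\theta$ has the mean and variance of the normal variable $Q\theta_0$ but a different higher moment. It is therefore not normal. ∎

**Proof of Proposition 3:** Write $Q=\sum_{j=0}^kQ_j$, where $Q_j$ acts on the homogeneous part of degree $j$. The stencil defines a functional $P=P_k\in V_k$. On an open neighborhood $W$ of $P$, the map $\Phi_n$ has a smooth right inverse $(c(\cdot),x(\cdot))$. Let $\mathcal U=\{Q:Q_k\in W\}$.

For $Q\in\mathcal U$, the functional $Q^h=\sum_jh^{k-j}Q_j$ tends to $Q_k$, so it lies in $W$ for small $h$. Put

$$L_h(Q)=h^{-k}\sum_{i=1}^nc_i(Q^h)\,\delta_{h\,x_i(Q^h)} . \tag{9}$$

On homogeneous polynomials of degree $j\le k$, this rule equals $h^{-k}h^jh^{k-j}Q_j=Q_j$. It therefore agrees with $Q$ on $\mathcal P_k$. Since $c(Q^h)$ and $x(Q^h)$ stay bounded, Taylor's theorem gives (3).

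The case $k=0$ is trivial. For $k=1$, approximate $a\theta(s_0)+b^T\nabla\theta(s_0)$ by $a\theta(s_0)+\{\theta(s_0+hb)-\theta(s_0)\}/h$.

For $k=2$, the spectral theorem gives orthonormal directions $u_i$ such that
$$QJ_2\theta=a\theta+b^T\nabla\theta+\sum_{i=1}^d\lambda_iD_{u_i}D_{u_i}\theta .$$
With $v=hb-2\sum_i\lambda_iu_i$, use the rule
$$a\theta(s_0)+\sum_{i=1}^d2\lambda_i\frac{\theta(s_0+hu_i)-\theta(s_0)}{h^2}+\frac{\theta(s_0+h^2v)-\theta(s_0)}{h^3}.$$
It has $d+2$ nodes. The terms of order $1/h$ cancel, and (3) holds uniformly over $|Q|\le1$. ∎

**Proof of Proposition 4:** A single point evaluation is a regular stencil of order zero, so let $k\ge1$.

*The nodes.* Put $m=k+d$. For $p=1,\dots,m$, let
$$\ell_p(x)=p^d+x_1p^{d-1}+\dots+x_d,\qquad H_p=\{\ell_p=0\}.$$
For a $d$-subset $S$ of $\{1,\dots,m\}$, the hyperplanes $H_p$, $p\in S$, meet in a single point $x_S$, the coefficient vector of $\prod_{p\in S}(t-p)$. Moreover, $x_S\in H_p$ only if $p\in S$.

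Call $S=\{p_1<\dots<p_d\}$ *alternating* if consecutive elements have opposite parity. Write $p_1=1+2u_1$ or $p_1=2+2u_1$, and $p_{i+1}=p_i+1+2u_{i+1}$, with integers $u_i\ge0$. The condition $p_d\le m$ becomes $\sum u_i\le\lfloor k/2\rfloor$ or $\sum u_i\le\lfloor(k-1)/2\rfloor$, respectively. So there are $R(d,k)$ alternating sets. Give the corresponding nodes $x_S$ the nonzero weights
$$c_S=(-1)^{(d-1)p_1}\prod_{i<j}(p_j-p_i)\prod_{i}w_{p_i},\qquad w_p=\prod_{q\le m,\ q\ne p}(p-q)^{-1}.$$

*The rule annihilates $\mathcal P_{k-1}$.* Let $f\in\mathcal P_{k-1}$, and let $x(t_1,\dots,t_d)$ be the coefficient vector of $\prod_i(t-t_i)$. Define
$$A(p_1,\dots,p_d)=f(x(p_1,\dots,p_d))\prod_{i<j}(p_j-p_i)\prod_iw_{p_i}.$$
This function is antisymmetric. Apart from the factors $w_{p_i}$, it is a polynomial of degree at most $(k-1)+(d-1)=m-2$ in each argument. The divided difference $\sum_pw_pg(p)$ vanishes when $\deg g\le m-2$. Hence $A$ sums to zero over each argument separately.

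Let $\sigma$ be the antisymmetric function that equals $(-1)^{(d-1)p_1}$ on increasing alternating tuples and zero on other increasing tuples. We claim that

$$\sum_{i=0}^d(-1)^i\sigma(p_0,\dots,\widehat{p_i},\dots,p_d)=0, \tag{10}$$

where the hat denotes omission. The left side is antisymmetric, so assume $p_0<\dots<p_d$, and count the adjacent pairs of equal parity.

- If there are two or more such pairs, every term is zero.
- If there is one, only the omission of a member of that pair can contribute, and these two terms cancel.
- If there is none, only $i=0$ and $i=d$ contribute. Their sum is $(-1)^{(d-1)p_0}\{(-1)^{d-1}+(-1)^d\}=0$.

Setting $p_0=1$ in (10) expresses $\sigma(p_1,\dots,p_d)$ as a sum of functions, each free of one argument. Summing over $\{1,\dots,m\}^d$, we get
$$d!\sum_Sc_Sf(x_S)=\sum\sigma A=0 .$$

*Regularity for $d\le2$.* Let $f\in\mathcal P_k$ be singular at every node. For $d=1$, it has $k+1$ zeros, so $f=0$. For $d=2$, each line $H_p$ carries at least $\lfloor m/2\rfloor$ double zeros, and $2\lfloor m/2\rfloor>k$. So $f$ vanishes on $k+2$ distinct lines, and again $f=0$.

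*Regularity for $d=3$.* Let $f\in\mathcal P_k$ be singular at every node, and write $\Lambda_{pq}=H_p\cap H_q$. We first show, by induction on $q-p$, that $f$ vanishes on the line $\Lambda_{pq}$ whenever $p<q$ have opposite parity.

This line contains $\lceil(p-1)/2\rceil+\lceil(m-q)/2\rceil$ nodes, whose third index lies outside $[p,q]$. Each is a double zero. For $p<r<q$, the point $x_{\{p,r,q\}}$ lies on both $\Lambda_{pr}$ and $\Lambda_{rq}$, and the induction hypothesis applies to one of these lines. Counting multiplicities, $f$ has at least
$$(p-1)+(m-q)+(q-p-1)=k+1$$
zeros on $\Lambda_{pq}$, so it vanishes there.

Let $g_o$ and $g_e$ be the products of the $\ell_p$ over odd and even $p$. Their degrees $a$ and $b$ satisfy $a+b=k+3$. On the plane $H_1$, $f$ vanishes on the $b$ distinct lines $\Lambda_{1q}$ with $q$ even. Hence $f=g_ef'+\ell_1f''$, with $\deg f'\le k-b$ and $\deg f''\le k-1$. The polynomial $f''$ vanishes on the lines whose odd index is at least 3. Repeating the argument with $H_3,H_5,\dots$ gives
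$$f=g_ef_e+g_of_o,\qquad \deg f_e\le a-3,\quad\deg f_o\le b-3 .$$

At a node with two odd indices, $g_o$ is singular, $g_e=0$ and $\nabla g_e\ne0$. So $f_e$ vanishes at all such nodes. Likewise, $f_o$ vanishes at all nodes with two even indices. The following claim then gives $f_e=f_o=0$.

*Claim.* Let $i_1<\dots<i_t$ be consecutive indices of one parity. A polynomial of degree at most $t-2$ that vanishes at all nodes with first and last index in this list is zero.

This is trivial for $t=1$. For $t>1$, work in the plane $H_{i_1}$. The line $\Lambda_{i_1i_j}$ carries $j-1$ of the nodes, none of which lies on another of these lines. Taking $j=t,t-1,\dots,2$ in turn, we can factor out each line. So the polynomial vanishes on $H_{i_1}$. Divide it by $\ell_{i_1}$ and apply the claim to $i_2,\dots,i_t$. This completes the case $d\le3$.

*Higher dimensions.* Let $\rho_j$ be the least number of general points of $\mathbb R^d$ such that no nonzero homogeneous polynomial of degree $j$ is singular at all of them. The theorem of Alexander and Hirschowitz (1995) gives
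$$\rho_j=\Big\lceil \frac1d\binom{d+j-1}{j}\Big\rceil,$$
with the following exceptions: $\rho_2=d$, and the value is larger by one when $(j,d)$ is $(3,5)$, $(4,3)$, $(4,4)$ or $(4,5)$. The condition on the points is the nonvanishing of a minor, so real points do as well as complex ones.

Multiplication by a linear form shows that $\rho_j\le\rho_{j+1}$. Put $n_j=\rho_0+\dots+\rho_j$. For $d\ge4$,
$$n_k\le M/d+k+(d-1)/2+2\le M/d+d+k .$$

We show by induction that there is a regular stencil of order $j$ with $n_j$ nodes which agrees, on homogeneous polynomials of degree $j$, with some $\rho_j$-point rule. This is clear for $j=0$.

Given such a stencil, take $\mathcal U\subset V_j$ and $L_h$ from (9). The $\rho_{j+1}$-point rules $\Gamma$ with $\Gamma|_{\mathcal P_j}\in\mathcal U$ form an open set of weights and nodes. This set is nonempty, since we may add zero weights to the $\rho_j$-point rule. By the definition of $\rho_{j+1}$, it contains a rule $\Gamma^0$ at which the map from weights and nodes to the degree $j+1$ part $\Gamma_{j+1}$ has surjective differential.

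For $\Gamma$ near $\Gamma^0$ and $Z\in V_j$ near zero, consider the $n_{j+1}$-point rule
$$\Gamma-L_h(\Gamma|_{\mathcal P_j}-Z).$$
It equals $Z$ on $\mathcal P_j$. By (9), its degree $j+1$ part is $\Gamma_{j+1}+O(h)$, and the first derivatives of the error with respect to $(\Gamma,Z)$ are also $O(h)$. For small $h$, the resulting map into $V_{j+1}$ therefore has surjective differential at $(\Gamma^0,0)$.

This map factors smoothly through $\Phi_{n_{j+1}}$, so the rule at $(\Gamma^0,0)$ is a regular stencil of order $j+1$. Its degree $j+1$ part is within $O(h)$ of $\Gamma^0_{j+1}$. By the choice of $\Gamma^0$, it is thus the degree $j+1$ part of a $\rho_{j+1}$-point rule, which completes the induction. ∎

**Proof of Proposition 5:** Constants do not depend on $G_*\in\mathcal G_B$ or on $T$. Let $P_{G,\tau}$ be the distribution of one replicate $(S,Y)$, and let $p_{G,\tau}$ be the density of $Y$ given $S$. A star denotes the true values, and $\Pi$ is the prior before conditioning. Steps 1 and 2 follow the usual prior mass and testing scheme (Ghosal and van der Vaart, 2017).

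*Step 1: prior mass.* Fix hyperparameters with $\beta>\alpha$, and choose $B_1$ with $G_0(\|\theta\|_\alpha\le B_1)\ge1/2$. This ball consists of bounded Lipschitz functions. It can therefore be split into $L\le\exp(C\delta^{-d})$ sets of diameter at most $\delta/2$ in the supremum norm.

Two independent draws $\theta,\theta'$ from $G_0$ fall in the same set with probability at least $1/(4L)$, and $(\theta-\theta')/\sqrt2\sim G_0$. So the symmetric set
$$A=\{\|\theta\|_\infty\le\delta/2,\ \|\theta\|_\alpha\le2B_1\}$$
has $G_0(A)\ge1/(4L)$.

Let $\|\theta_0\|_\alpha\le B$. Extending $\theta_0$ to $\mathbb R^d$ with compact support and mollifying, we obtain $f$ with $\|f-\theta_0\|_\infty\le\delta/2$, $\|f\|_\alpha\le C$, and RKHS norm $\|f\|_{\mathbb H}\le C\delta^{-\beta-d/2}$. The Cameron–Martin formula gives $G_0(f+A)\ge\exp(-\|f\|^2_{\mathbb H}/2)\,G_0(A)$. Hence, for some $B_2,a_1$ and all small $\delta$,

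$$G_0(\|\theta-\theta_0\|_\infty\le\delta,\ \|\theta\|_\alpha\le B_2)\ge\exp(-\delta^{-a_1}). \tag{11}$$

Let $f_\theta$ be the density of $Y$ given $S$ and $\theta$, with error scale $\tau_*$. For $\|\theta\|_\alpha\le B$ we have $|\log(f_\theta/f_0)|\le C(1+|y|)$. Draw $K=\lceil\delta^{-2}\rceil$ independent surfaces $\bar\theta_j$ from $G_*$, and put $\bar p=K^{-1}\sum_jf_{\bar\theta_j}$. Then
$$|\log(p_*/\bar p)|\le e^{C(1+|y|)}\,|p_*-\bar p|/f_0 .$$
The mean of the right side over the draws is at most $e^{2C(1+|y|)}K^{-1/2}$. We can therefore fix $\bar\theta_1,\dots,\bar\theta_K$ in the Hölder ball with $E_*|\log(p_*/\bar p)|\le C\delta$.

Let $\mathcal B$ be the event, in the stick-breaking representation, that:

- $|\tau-\tau_*|\le\delta$;
- $\|\theta_j^*-\bar\theta_j\|_\infty\le\delta$ and $\|\theta_j^*\|_\alpha\le B_2$ for $j\le K$;
- $1-\delta\le(K-j+1)q_j\le1$ for $j\le K$;
- $\sum_{j>K}p_j\|\theta_j^*\|_\alpha^2\le2E_{G_0}\|\theta\|_\alpha^2$.

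Each condition on a $q_j$ has probability at least $\min(1,\nu)(\delta/K)^{\max(1,\nu)}$. Given the other conditions, the last has probability at least $1/2$, by Markov's inequality. With (11), we get $\Pi(\mathcal B)\ge\exp(-\delta^{-a})$ for some $a>0$ and all small $\delta$. For random hyperparameters, intersect $\mathcal B$ with a set of positive prior probability on which the constants above are uniform.

On $\mathcal B$ we have $p_j\ge(1-\delta)/K$ for $j\le K$. Hence $p_{G,\tau}\ge\bar p\,\exp\{-C\delta(1+|y|^2)\}$, and
$$E_*\log_+(p_*/p_{G,\tau})\le C\delta .$$
Also, $\mathcal B\subset\mathcal E_T$ for large $T$.

*Step 2: contraction in a weak metric.* Take $\delta=T^{-1/(a+1)}$, so that $\delta^{-a}=T\delta$. By Jensen's and Markov's inequalities, with probability at least $1-C\sqrt\delta$,

$$\int_{\mathcal E_T}\prod_{t=1}^T\frac{p_{G,\tau}}{p_*}(Y_t\mid S_t)\,d\Pi\ \ge\ \Pi(\mathcal B)\,e^{-T\sqrt\delta}\ \ge\ e^{-2T\sqrt\delta}. \tag{12}$$

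Let $\Delta(P,P')$ be the supremum of $|P(E)-P'(E)|$ over the sets $E=\{S\in I,\ c^TY\le z\}$, where $I$ is a box, $c\in\mathbb R^n$ and $z\in\mathbb R$. These sets form a Vapnik–Chervonenkis class. Under any $P$, the empirical distribution $\hat P_T$ thus satisfies
$$P(\Delta(\hat P_T,P)>u)\le CT^Ce^{-Tu^2/32}$$
(Vapnik and Chervonenkis, 1971).

Put $u=\delta^{1/5}$, and reject $P_*$ when $\Delta(\hat P_T,P_*)>u$. Against the alternatives with $\Delta(P_{G,\tau},P_*)>2u$, both error probabilities obey the last bound. By Fubini's theorem, so does the mean, on the acceptance region, of the likelihood ratio integrated over these alternatives. Since $u^2/\sqrt\delta\to\infty$, (12) shows that their posterior probability tends to zero in mean, uniformly over $\mathcal G_B$.

It remains to study pairs $(G,\tau)$ satisfying, for a fixed $b>0$,

$$G\in\mathcal E_T,\qquad\Delta(P_{G,\tau},P_*)\le2T^{-b}. \tag{13}$$

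*Step 3: prescribed sites.* Let $|c|\le1$, and let $\psi$ be a complex $C^1$ function on $\mathbb R$ that vanishes at infinity. For $s\in D^n$, put
$$H(s)=E_{G,\tau}[\psi(c^TY)\mid S=s]-E_*[\psi(c^TY)\mid S=s],$$
using the conditional distributions defined by (4).

By (13), $H$ has Lipschitz constant at most $C\sqrt{\log T}\,\|\psi'\|_\infty$. Its average, under the site density, over a cube of side $\eta$ in $D^n$ is at most $CT^{-b}\eta^{-nd}\|\psi'\|_1$ in modulus. Take $\eta=T^{-b/(nd+1)}$ and $\epsilon=T^{-b/(nd+2)}$. Then

$$\sup_{s\in D^n}|H(s)|\le C\epsilon\,(\|\psi'\|_\infty+\|\psi'\|_1). \tag{14}$$

As $n\ge2$, we may apply (14) with $s_1=s_2$, $c^TY=(Y_1-Y_2)/\sqrt2$ and $\psi(y)=e^{-y^2/2}$. This gives
$$|(1+\tau^2)^{-1/2}-(1+\tau_*^2)^{-1/2}|\le C\epsilon,$$
and so $|\tau-\tau_*|\le C\epsilon$. Hence (14) remains true when $\tau$ is replaced by $\tau_*$.

*Step 4: directional characteristic functions.* Put $A_0=3M+3$ and $h=(\log T)^{-(A_0+2)/\gamma}$. For $Q\in\mathcal U$, let $X$ be the sum in (3), adding zero weights if $n>R(d,k)$. Then
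$$|X-QJ_k\theta(s_0)|\le Ch^\gamma\|\theta\|_\alpha,\qquad |X|\le C_0\|\theta\|_\alpha .$$
Write $X=\kappa Z$, where $\kappa=Ch^{-k-1}$ and $Z=\sum_ic_i\theta(s_i)$ with $|c|\le1$. Put $v=1+\tau_*^2|c|^2$.

For complex $z$, let $\psi_z(y)=\exp(-y^2/2+zy)$. Integrating out the errors gives
$$E[\psi_z(c^TY)\mid\theta]=v^{-1/2}e^{z^2(1-1/v)/2}\exp\{-Z^2/(2v)+zZ/v\}.$$
The mean of the last factor is an entire function of $z$. By (14) on $|z|=1$ and Cauchy's estimate,
$$\big|E_G[Z^je^{-Z^2/(2v)}]-E_*[Z^je^{-Z^2/(2v)}]\big|\le C\epsilon\,j!\,v^j\qquad\text{for all } j\ge0 .$$

Let $\mu$ and $\mu_*$ be the distributions of $X$ under $G$ and $G_*$, each multiplied by $\exp\{-x^2/(2v\kappa^2)\}$. Their $j$th moments differ by at most $C\epsilon\,j!\,(v\kappa)^j$, and $\mu_*$ is carried by $[-C_0B,C_0B]$. For even $m$, expand $e^{itx}$ to order $m-1$, with remainder at most $|t|^mx^m/m!$. This gives

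$$\Big|\int e^{itx}\,d(\mu-\mu_*)\Big|\le C\epsilon\sum_{j=0}^m(v\kappa|t|)^j+2\Big(\frac{eC_0B|t|}{m}\Big)^m. \tag{15}$$

Since $\kappa$ is of the order of a power of $\log T$, we can choose an even $m\sim c_1/r_T$, with $c_1>0$ so small that $(m+1)(v\kappa m)^m\le\epsilon^{-1/2}$. For $|t|\le m\min\{1,(2eC_0B)^{-1}\}$, the right side of (15) is then at most $C\sqrt\epsilon+2^{1-m}$. This is smaller than any power of $1/\log T$.

Removing the damping factor changes the integrals by at most $C\kappa^{-2}\log T$. Replacing $X$ by $QJ_k\theta(s_0)$ changes them by at most $Cmh^\gamma\sqrt{\log T}$. Let $\varphi$ and $\varphi_*$ be the characteristic functions of $G^{[k]}$ and $G_*^{[k]}$. We conclude that, for some $c_2>0$ and all large $T$,

$$|\varphi(tQ)-\varphi_*(tQ)|\le(\log T)^{-A_0}\qquad\text{for }|t|\le c_2/r_T. \tag{16}$$

*Step 5: conclusion.* For $k\le2$, (16) is uniform over all unit $Q$. Fix a density on $\mathbb R^M$ with finite second moment whose Fourier transform is supported in the unit ball. Rescale it to width $r_T/c_2$, and convolve it with $G^{[k]}$ and $G_*^{[k]}$. Each distribution moves by at most $Cr_T$ in $W_1$.

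By (16) and Fourier inversion, the resulting densities $g$ and $g_*$ differ uniformly by at most $C(\log T)^{M-A_0}$. Their second moments are at most $C\log T$. Splitting the integral at $|x|=(\log T)^2$, we get
$$W_1(g,g_*)\le\int|x|\,|g-g_*|\,dx\le C(\log T)^{3M+2-A_0}+\frac{C}{\log T}\le\frac{C}{\log T}.$$
This proves (i).

For (ii), take any sequence $(G_T,\tau_T)$ satisfying (13). By Propositions 3 and 4, (16) holds for each $Q$ in a nonempty open set $\mathcal U$, with constants depending on $Q$. So the projections of $G_T^{[k]}$ along these $Q$ converge weakly to those of $G_*^{[k]}$. As $\mathcal U$ contains a basis, the sequence $G_T^{[k]}$ is tight. By (★), its only limit point is $G_*^{[k]}$. Hence the Prokhorov distance to $G_*^{[k]}$ tends to zero uniformly over (13), and Step 2 completes the proof. ∎

**Proof of Proposition 6:** For (ii), apply Proposition 2(i) to the functional $Q_k^*J_k\theta(s_0)$. It gives two members of $\mathcal G_B$ with different jet distributions, under which the data have the same distribution for every $T$.

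For (i), fix a polynomial $f$ with $\|f\|_\alpha\le B$ and $J_kf(s_0)\ne0$, and let $\theta=\xi f$. Under the first hypothesis, $\xi$ is uniform on $[-1,1]$. Under the second, its distribution is the normalized $m$-point Gauss–Legendre rule. The two distributions have the same moments up to order $2m-1$. The mean distance from a uniform variable to any set of $m$ points is at least $c/m$. So the two jet distributions are at least $c'/m$ apart in $W_1$.

Given the sites, let $p_1$ and $p_2$ be the two densities of $Y$, let $f_0$ be the density of the errors, and put $\zeta=\sum_if(s_i)^2/\tau_*^2\le C$. Since $\int f_{\xi f}f_{\xi'f}/f_0=\exp(\zeta\xi\xi')$, we have
$$\Big(\int|p_1-p_2|\Big)^2\le\int\frac{(p_1-p_2)^2}{f_0}=\sum_{j\ge0}\frac{\zeta^j}{j!}(E_1\xi^j-E_2\xi^j)^2\le\frac{C^m}{(2m)!}.$$

For $m=\lceil2/r_T\rceil$, the right side is $T^{-4+o(1)}$. The total variation distance between the two distributions of all $T$ replicates therefore tends to zero. Le Cam's two-point argument gives the result. ∎
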